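# Spurious Valleys in the Dual Parametrization of Quadratic Semi-infinite Programming Problems with Several Index-Concave Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual parametrization turns a strictly convex quadratic semi-infinite program with $m$ infinite constraints into a nonconvex problem in $k$ index points, which the constraints share. We ask how large $k$ must be to exclude spurious valleys, that is, components of sublevel sets that contain no global solution. We assume the Slater condition, a compact convex index set in $R^s$, and concavity of each constraint in the index whenever the objective does not exceed its optimal value. For $2\le s\le m/2$ and sufficiently many variables, we prove that the largest $k$ admitting a spurious valley equals an extremal number defined by $m$ convex polytopes in $R^s$. We show that this number lies between $c\,s^{-6}\binom ms$ and $\binom ms$, with an absolute constant $c>0$. Thus, for fixed $s\ge2$, order $m^s$ index points are necessary in the worst case, and sufficient. The lower bound holds for problems with polynomial data whose solution is determined by a single index point.

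**Key words:** Semi-infinite programming; Dual parametrization; Local search; Spurious valley; Helly's theorem

## 1. Introduction

This paper concerns the quadratic semi-infinite programming (SIP) problem

PROBLEM (P).

$$\min\ f(x)=\tfrac12x^TQx+p^Tx\quad\text{subject to}\quad g(y,x)=A(y)x-b(y)\le0\quad\text{for }y\in Y. \tag{1}$$

Here $x\in R^n$, the matrix $Q$ is symmetric positive definite, $Y\subset R^s$ is compact, and $A(y)\in R^{m\times n}$ and $b(y)\in R^m$ are continuously differentiable in $y$. We write $g_1,\dots,g_m$ for the components of $g$, $x^*$ for the solution, and $f^*=f(x^*)$.

The dual parametrization method [7] restricts the dual measure to $k$ atoms and treats their positions as variables. Liu and Teo [10] extended it to $m>1$ by attaching a multiplier vector in $R^m$ to each index point. They proved that the least $k$ for which the resulting problem is exact, the minimum parametrization number $k^*$, is at most $n$ for every $m$. The parametrized dual is nonconvex, however, and their algorithm ends with a local search that is assumed to stay in the basin where it starts. Practical difficulties with this search are discussed in [4].

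We ask how far the exactness result of [10] can be strengthened. How large must $k$ be for *every* basin to contain a global solution? We take the favourable case in which each constraint is concave in the index, so that the lower level problems are convex (cf. [13]). Concavity is required on the ellipsoid $f(x)\le f^*$. In this case $k^*\le m$.

The answer separates multiple constraints from a single one. Let $2\le s\le m/2$ and let $n$ be large. We prove that the largest $k$ for which a spurious valley can occur is exactly a geometric quantity $G(m,s)$, and that

$$\max\left\{\lfloor m/s\rfloor^s,\ 2^{-19}s^{-6}\binom ms\right\}\ \le\ G(m,s)\ \le\ \binom ms. \tag{2}$$

One problem with $k^*=1$ has spurious valleys for every $k\le G(m,s)$. For fixed $s\ge2$, all $m\ge2s$ and all $n>2s$, the threshold has order $\min\{n,m^s\}$.

The closest earlier guarantees known to us count dimensions. Haeffele and Vidal [6] and Venturi, Bandeira and Bruna [14] obtain descent paths in related models once the number of atoms exceeds the dimension of the space that the atoms span. For problem (P) this argument gives the condition $k>n$. Chizat [3] proves convergence of particle methods from sufficiently dense initializations. On the negative side, Zhang [15] finds spurious local minima in overparametrized nonnegative low-rank models, and Krone and Kubjas [8] study locally rigid nonnegative factorizations. Their bilinear models correspond to data that are affine in $y$, for which dimension counting excludes valleys when $k>m(s+1)$. The order $m^s$ in (2) comes from curvature in the index.

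Section 2 defines $G(m,s)$ and proves that more than $G(m,s)$ index points suffice. Section 3 proves (2). Section 4 constructs the SIP examples and states the resulting threshold.

## 2. Dual parametrization

We work under two assumptions.

ASSUMPTION 1 (Slater condition). Some $\hat x$ satisfies $g(y,\hat x)<0$ for all $y\in Y$.

ASSUMPTION 2. The set $Y$ is convex, and each $g_j(\cdot,x)$ is concave on $Y$ whenever $f(x)\le f^*$.

The ellipsoid $f(x)\le f^*$ contains the solution of every problem obtained from (P) by deleting constraints. Requiring concavity for all $x\in R^n$ would force $A$ to be affine.

The parametrized dual of [10] is

PROBLEM $(P'_k)$.

$$\min_{x,\lambda,\tau}\ \tfrac12x^TQx+\sum_{i=1}^kb(y_i)^T\lambda_i\quad\text{s.t.}\quad Qx+p+\sum_{i=1}^kA(y_i)^T\lambda_i=0,\quad \lambda_i\in R^m_+,\quad y_i\in Y,$$

where $\lambda=(\lambda_1,\dots,\lambda_k)$ and $\tau=(y_1,\dots,y_k)$. The equation determines $x=x(\lambda,\tau)$, so the objective is a continuous function $\Phi(\lambda,\tau)$ on $\Omega_k=(R^m_+)^k\times Y^k$. Topological terms below refer to $\Omega_k$.

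The point $x(\lambda,\tau)$ minimizes the Lagrangian $L(x',\lambda,\tau)=f(x')+\sum_i\lambda_i^Tg(y_i,x')$. Completing the square gives, for every $x'\in R^n$,

$$\Phi(\lambda,\tau)=\tfrac12(x'-x)^TQ(x'-x)-L(x',\lambda,\tau),\qquad x=x(\lambda,\tau). \tag{3}$$

Thus $\Phi$ is convex in $\lambda$, and $\partial\Phi/\partial\lambda_{ij}=-g_j(y_i,x)$. Taking $x'=\hat x$ shows that the sublevel sets of $\Phi$ are compact. Taking $x'=x^*$ shows that $\Phi\ge-f^*$, and that equality forces $x=x^*$. The number $k^*$ is the least $k$ for which equality is attained.

Following [14], a *spurious valley* of $(P'_k)$ is a connected component of a set $\{\Phi\le\alpha\}$ that contains no global minimizer. A continuous descent path cannot leave such a valley.

DEFINITION. A *locked configuration of $m$ sets* in $R^s$ is a nonempty finite set $Z=Z_1\cup\dots\cup Z_m\subset R^s$ with the following properties, where $S(z)=\{j:z\in Z_j\}$.

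* (L1) $z\notin\operatorname{conv}(Z_j\setminus\{z\})$ for every $z\in Z$ and every $j$.
* (L2) $\bigcap_{j\in S(z)}\operatorname{conv}Z_j=\{z\}$ for every $z\in Z$.

Some $Z_j$ may be empty. We denote by $G(m,s)$ the largest possible $|Z|$.

In words, each point of $Z$ is a vertex of every polytope $\operatorname{conv}Z_j$ that contains it, and it is the only common point of those polytopes. By (L2) the sets $S(z)$ are distinct, so $G(m,s)$ is finite. Deleting points preserves (L1) and (L2).

Let $n_A\le n$ be the dimension of the space spanned by the rows of all the matrices $A(y)$, $y\in Y$. The part of the next theorem that involves $n_A$ is the known dimension count.

THEOREM 2.1. *Let Assumptions 1 and 2 hold, and let $k>\min\{n_A,G(m,s)\}$. Then every component of every sublevel set of $\Phi$ contains a point with $\Phi=-f^*$ and $x=x^*$. In particular, $(P'_k)$ has no spurious valley.*

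*Proof.* Let $C$ be a component, and let $C_0$ be the compact set of minimizers of $\Phi$ on $C$. Suppose that $\Phi>-f^*$ on $C_0$. We show that $k\le n_A$ and $k\le G(m,s)$. Note that a path starting in $C_0$, along which $\Phi$ never exceeds its initial value, stays in $C_0$.

*Step 1.* At any point of $C_0$, convexity in $\lambda$ shows that $\lambda$ minimizes $\Phi(\cdot,\tau)$. Hence

$$g(y_i,x)\le0,\qquad \lambda_i^Tg(y_i,x)=0,\qquad i=1,\dots,k. \tag{4}$$

It follows that $f(x)=-\Phi<f^*$, so $x$ violates a constraint at some $v\in Y$.

No vector $\lambda_i$ is zero. Otherwise we could move $y_i$ along a segment to $v$ without changing $x$ or $\Phi$, and reach a point of $C_0$ that violates (4). The $y_i$ are also distinct, since transferring weight between two coincident points would produce a zero $\lambda_i$.

By Carathéodory's theorem, $\sum_iA(y_i)^T\lambda_i$ can be represented by weights $\lambda'\ge0$ that have at most $n_A$ nonzero entries, all in positions where $\lambda$ is positive. By (3) and (4), both $x$ and $\Phi$ are constant on the segment from $\lambda$ to $\lambda'$. No $\lambda'_i$ can therefore vanish, and $k\le n_A$.

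*Step 2.* Choose $(\lambda,\tau)\in C_0$ minimizing

$$\Psi(\lambda,\tau)=\sum_{i,j}\lambda_{ij}\|y_i\|^2.$$

Associate with constraint $j$ the measure $\mu_j=\sum_i\lambda_{ij}\delta_{y_i}$. A *fusion* of $\mu_j$ (cf. [5]) replaces a measure $\nu$ with $0\le\nu\le\mu_j$ by an atom of the same mass at the barycentre of $\nu$. Call it *proper* if $\nu$ charges at least two points.

We claim that there is no path $(\lambda(t),\tau(t))$ starting at $(\lambda,\tau)$ such that, for all small $t>0$, each $\mu_j(t)$ equals $\mu_j$ or is a fusion of it, and at least one fusion is proper.

Suppose there were. The corresponding $x(t)$ satisfies $f(x(t))<f^*$ for small $t$. Assumption 2 and Jensen's inequality give

$$-\Phi(\lambda(t),\tau(t))=L(x(t),\lambda(t),\tau(t))\ge L(x(t),\lambda,\tau)\ge-\Phi(\lambda,\tau).$$

So the path stays in $C_0$ for small $t$. But a fusion never increases $\Psi$, and a proper one strictly decreases it. This proves the claim.

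*Step 3.* Put $Z=\{y_1,\dots,y_k\}$ and $Z_j=\{y_i:\lambda_{ij}>0\}$. By Step 1, $|Z|=k$ and the $Z_j$ cover $Z$.

If (L1) fails, some $y_i$ is a convex combination $\sum_{l\ne i}\beta_ly_l$ of points of $Z_j$. Decrease $\lambda_{lj}$ by $t\beta_l$ for each $l\neq i$, and increase $\lambda_{ij}$ by $t$. This is a path excluded by Step 2.

If (L2) fails at $y_i$, there is a point $v\ne y_i$ which, for each $j\in S(y_i)$, is a convex combination $\sum_l\beta_{lj}y_l$ of points of $Z_j$. For these $j$ define

$$\nu_j(t)=\frac{\lambda_{ij}}{1-t+t\beta_{ij}}\Big((1-t)\delta_{y_i}+t\sum_l\beta_{lj}\delta_{y_l}\Big).$$

For small $t$ we have $\nu_j(t)\le\mu_j$, and $\nu_j(t)$ contains the whole atom of $\mu_j$ at $y_i$. All these measures have the same barycentre $(1-t)y_i+tv$. The constraints outside $S(y_i)$ have no weight at $y_i$. Fusing the $\nu_j(t)$ therefore amounts to moving the $i$th index point to this barycentre and changing the weights continuously. The fusions are proper, so Step 2 excludes this path too.

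Hence $Z$ is locked, and $k\le G(m,s)$. □

## 3. Locked configurations

This section proves (2). Counts of order $m^s$ also arise for finite sets whose complement is a union of $m$ open convex sets [9]. The natural examples for that problem are rectangular grids. They are not available here, because (L1) forbids three collinear points in one $Z_j$.

We begin with a certificate for (L2).

LEMMA 3.1. *Suppose that $Z=Z_1\cup\dots\cup Z_m$ satisfies (L1). Then (L2) holds if and only if there are affine functions $h_{zj}$, for $z\in Z$ and $j\in S(z)$, such that*

$$h_{zj}(z)=0,\qquad h_{zj}>0\ \text{ on }Z_j\setminus\{z\},\qquad \sum_{j\in S(z)}h_{zj}\equiv0. \tag{5}$$

*Proof.* Given (5), each $h_{zj}$ is positive on $(\operatorname{conv}Z_j)\setminus\{z\}$. Since these functions sum to zero, (L2) follows.

Conversely, suppose that (5) has no solution at $z$. Motzkin's theorem of the alternative, applied to the gradients of the $h_{zj}$, gives a vector $v$ and numbers $\beta_{jz'}\ge0$, not all zero, with

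$$\sum_{z'\in Z_j\setminus\{z\}}\beta_{jz'}(z'-z)=v\qquad\text{for every }j\in S(z).$$

By (L1), $v\ne0$. For small $t>0$, the point $z+tv$ lies in $\operatorname{conv}Z_j$ for every $j\in S(z)$, so (L2) fails. □

The upper bound uses the lexicographic argument familiar from the fractional Helly theorem [12, Section 8.1]. It also uses the LYM inequality [11]: if no member of a family $\mathcal F$ of subsets of $\{1,\dots,m\}$ contains another, then $\sum_{J\in\mathcal F}\binom m{|J|}^{-1}\le1$.

LEMMA 3.2. *If $1\le s\le m/2$, then $G(m,s)\le\binom ms$.*

*Proof.* For each $z\in Z$ we choose $J(z)\subset S(z)$ of size $\min\{s,|S(z)|\}$ such that $z$ is the lexicographically least point of $\bigcap_{j\in J(z)}\operatorname{conv}Z_j$.

If $|S(z)|\le s$, take $J(z)=S(z)$. Otherwise let $H$ be the convex set of points lexicographically smaller than $z$. By (L2), $H$ and the sets $\operatorname{conv}Z_j$, $j\in S(z)$, have empty intersection. By Helly's theorem, so do some $s+1$ of them. One of these is $H$, and the other $s$ define $J(z)$.

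Suppose that $J(z)\subset J(z')$. If $|J(z)|=s$, the two sets are equal, and so $z=z'$. If $|J(z)|<s$, then $S(z)\subset S(z')$, and (L2) gives $z=z'$. The sets $J(z)$ are therefore distinct and none contains another. Their sizes are at most $s\le m/2$, so the LYM inequality gives the bound. □

For the lower bound, call a locked configuration in $R^s$ *simple* if $|S(z)|=s$ for every $z$. We first find large simple configurations when the number of sets is polynomial in $s$. The idea of selecting points near a sphere is Behrend's [2].

LEMMA 3.3. *For $r\ge s\ge2$, there is a simple locked configuration of $r$ sets in $R^s$ with at least $2^{-14}(rs)^{-2}\binom rs$ points.*

*Proof.* Take hyperplanes $H_j=\{y:\alpha_j^Ty=\beta_j\}$, $j=1,\dots,r$, whose coefficients are independent standard normal variables. Almost surely, each $s$-element set $J$ determines a unique point $z_J\in\bigcap_{j\in J}H_j$, and $z_J$ lies on no other $H_j$.

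Put $\delta=1/(4r\sqrt s)$. Call $J$ *good* if $\|z_J\|^2\le512s$ and $\operatorname{dist}(z_J,H_j)>\delta$ for all $j\notin J$. We use the fact that a standard normal variable lies in a given interval of length $2\ell$ with probability at most $\ell$.

The kernel of an $s\times(s+1)$ standard normal matrix is a uniformly distributed line. Hence $z_J$ is distributed as $\zeta/\zeta_0$, where $(\zeta,\zeta_0)$ is standard normal in $R^{s+1}$. Each of the events $\|\zeta\|^2>8s$ and $|\zeta_0|<1/8$ has probability at most $1/8$. So $\|z_J\|^2>512s$ with probability at most $1/4$.

For $j\notin J$, conditioning on $z_J$ and $\alpha_j$ gives

$$\Pr\big(\operatorname{dist}(z_J,H_j)\le\delta\big)\le\delta\,E\|\alpha_j\|\le\frac1{4r}.$$

Thus $J$ is good with probability at least $1/2$. Fix an arrangement in which at least half of the sets $J$ are good.

Divide $[0,512s]$ into $2^{13}r^2s^2$ intervals of length $\delta^2$. Choose an interval that contains $\|z_J\|^2$ for the largest number of good $J$, and let $Z$ be the set of these points. It has the stated size.

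If $z,z'\in Z$ are distinct, then $z'$ lies on a hyperplane that does not contain $z$, so $\|z'-z\|>\delta$. Therefore

$$2z^T(z'-z)=\|z'\|^2-\|z\|^2-\|z'-z\|^2<0.$$

Every point of $Z$ is thus a vertex of $\operatorname{conv}Z$, and the sets $Z_j=Z\cap H_j$ satisfy (L1). They satisfy (L2) because $\operatorname{conv}Z_j\subset H_j$. □

Lemma 3.3 loses a factor $r^2$, so it does not by itself give the order $m^s$. The next lemma multiplies the number of sets without further loss.

LEMMA 3.4. *Let $s\ge2$ and let $q$ be a positive integer. If $R^s$ contains a simple locked configuration of $r$ sets with $K$ points, then it contains one of $qr$ sets with $q^sK$ points.*

*Proof.* We replace every point by a cluster indexed by $u\in\{1,\dots,q\}^s$.

*The cluster.* For a large number $D$, put $t_0(u)=0$, $t_a(u)=\sum_{e=1}^aD^eu_e$ and $t=t_s$. For $a=1,\dots,s$, define

$$w_a=t^2+s(t_{a-1}^2-t_a^2),\qquad \sigma_a=2t+2s(t_{a-1}-t_a).$$

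The sums telescope, so $\sum_aw_a=\sum_a\sigma_a=0$.

For $u\ne u'$, let $a^*$ be the largest position in which they differ. Put $\Delta=t(u')-t(u)$ and

$$R_a(u,u')=w_a(u')-w_a(u)-\sigma_a(u)\Delta.$$

Then $R_a=\Delta^2+s(E_{a-1}-E_a)$, where $E_a=t_a(u')^2-t_a(u)^2-2t_a(u)\Delta$.

As $D\to\infty$, $|\Delta|$ has exact order $D^{a^*}$. For $a\ge a^*$ we have $t_a(u')-t_a(u)=\Delta$, and hence $E_a=\Delta^2$. For $a<a^*$ we have $E_a=O(D^{2a^*-1})$. So $R_a/\Delta^2$ tends to $1$ if $a\ne a^*$, and to $1-s$ if $a=a^*$. Fix $D$ so large that, for all $u\ne u'$,

$$\Delta\ne0,\qquad R_a(u,u')>0\ \ (a\ne a^*),\qquad R_{a^*}(u,u')<0. \tag{6}$$

*Placing the clusters.* Let $Z$ be the given configuration, with functions $h_{zj}$ as in (5). Fix $z$ and write $S(z)=\{j_1,\dots,j_s\}$. Since the inequalities in (5) are strict, we may perturb the gradients of the $h_{zj_a}$, keeping their sum zero, so that they span a space of dimension $s-1$. Choose an affine function $\ell_z$ with $\ell_z(z)=0$ whose gradient is outside that space. Then $(\ell_z,h_{zj_1},\dots,h_{zj_s})$ is an affine bijection from $R^s$ onto $R\times\{w\in R^s:\sum_aw_a=0\}$.

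For small $\varepsilon>0$, define the points $y_{z,u}$ by

$$\ell_z(y_{z,u})=\varepsilon t(u),\qquad h_{zj_a}(y_{z,u})=\varepsilon^2w_a(u).$$

They are distinct, and $y_{z,u}\to z$ as $\varepsilon\to0$. The new sets are $Z_{j,l}$, with $1\le j\le r$ and $1\le l\le q$. We put $y_{z,u}$ in the $s$ sets $Z_{j_a,u_a}$.

*Verification.* For the point $y_{z,u}$, consider the affine functions

$$F_{u,a}(y)=h_{zj_a}(y)-\varepsilon^2w_a(u)-\varepsilon\sigma_a(u)\big(\ell_z(y)-\varepsilon t(u)\big).$$

They vanish at $y_{z,u}$, and their sum over $a$ is identically zero. Within the cluster,

$$F_{u,a}(y_{z,u'})=\varepsilon^2R_a(u,u'),$$

which by (6) is positive when $u'\ne u$ and $u'_a=u_a$. On the cluster of any other $z'\in Z_{j_a}$, the values of $F_{u,a}$ tend to $h_{zj_a}(z')>0$. So, for small $\varepsilon$, these functions satisfy (5) for the new configuration.

It remains to check (L1) for a point $y_{z,u'}$ and a set $Z_{j,l}$.

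* If $j\notin S(z)$, then $z\notin\operatorname{conv}Z_j$, and (L1) holds for small $\varepsilon$.
* If $j=j_a$ and $u'_a=l$, then $F_{u',a}$ separates the point from the rest of the set.
* If $j=j_a$ and $u'_a\ne l$, obtain $u$ from $u'$ by replacing $u'_a$ with $l$. Then $F_{u,a}\ge0$ on $Z_{j,l}$, whereas $F_{u,a}(y_{z,u'})<0$ by (6).

Lemma 3.1 now gives (L2). □

THEOREM 3.1. *For $2\le s\le m/2$, the bounds (2) hold, and the lower bound is met by a simple configuration.*

*Proof.* The upper bound is Lemma 3.2. For the lower bound we may use fewer than $m$ sets and add empty ones. A single point lying in $s$ sets is a simple locked configuration, so Lemma 3.4 yields $\lfloor m/s\rfloor^s$ points.

For the other bound, take $q=\lceil m/(4s^2)\rceil$ and $r=\lfloor m/q\rfloor\le4s^2$. If $q=1$, then $r=m$ and Lemma 3.3 suffices. Otherwise $q\le m/(2s^2)$, so $r\ge s$ and

$$q^s\binom rs\ge\frac{(m-qs)^s}{s!}\ge\Big(1-\frac1{2s}\Big)^s\frac{m^s}{s!}\ge\frac12\binom ms.$$

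Lemmas 3.3 and 3.4 then give at least $2^{-19}s^{-6}\binom ms$ points. □

## 4. Examples

We now turn locked configurations into SIP problems. This gives a converse to Theorem 2.1.

THEOREM 4.1. *Let $Z=Z_1\cup\dots\cup Z_m$ be a locked configuration in $R^s$ in which some $Z_j$ has at least two points. Let $n\ge1+\sum_j|Z_j|$ and $\Gamma>0$. There is a problem (P) with $Y=[0,1]^s$, $Q=I$, $\|p\|=1$ and polynomial $A$ and $b$, satisfying Assumptions 1 and 2, with the following properties.*

*(a) $k^*=1$ and $f^*\ge\Gamma$. Thus $(P'_k)$ has optimal value at most $-\Gamma$ for every $k\ge1$.*

*(b) For each $k=1,\dots,|Z|$, problem $(P'_k)$ has at least $\binom{|Z|}k$ spurious valleys on which $\Phi>0$. They have nonempty interior and are pairwise disjoint, even after reordering the index points.*

*The assumptions and both properties persist under sufficiently small $C^2$ perturbations of $A$ and $b$.*

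*Proof.* We build a nonsmooth model, find strict local minimizers for it, and then smooth it. After an affine change of coordinates and a relabelling, $Z$ lies in the interior of $Y$ and $|Z_1|\ge2$.

*Step 1: concave functions.* Take $h_{zj}$ from Lemma 3.1. Choose $\kappa>0$ with $h_{zj}(z')\ge\kappa\|z'-z\|^2$ for all $j$ and all $z,z'\in Z_j$. For nonempty $Z_j$, put

$$d_j(y)=\min_{z\in Z_j}\big\{h_{zj}(y)-\kappa\|y-z\|^2\big\}.$$

Then $d_j+\kappa\|\cdot\|^2$ is concave, $d_j=0$ on $Z_j$, and (5) gives

$$\sum_{j\in S(z)}d_j(y)\le-\kappa\|y-z\|^2\qquad(z\in Z). \tag{7}$$

At the midpoint $y^\circ$ of two points of $Z_1$ we have $\gamma:=d_1(y^\circ)>0$. By scaling $\kappa$ and all the $h_{zj}$ together, we may assume $\gamma\ge2\Gamma$.

Let $\theta_1=1$, and let $\theta_j=\theta\in(0,1]$ for $j>1$. Define

$$c_j(y)=\min\{\theta_jd_j(y),\,3d_j(y)\}-M\operatorname{dist}(y,\operatorname{conv}Z_j).$$

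If $Z_j$ is empty, put $c_j(y)=-1-\kappa\|y\|^2$ instead. Choose $\theta$ so small that $c_j\le\gamma/4$ on $Y$ for all $j>1$ and all $M\ge0$. Using (L1), choose $M\ge0$ so large that $c_j\le-1$ on $Z\setminus Z_j$ for every $j$.

Each $c_j+\theta\kappa\|\cdot\|^2$ is concave, $c_j=0$ on $Z_j$, and $c_1(y^\circ)=\gamma$. For nonempty $Z_j$ and $\omega>0$, considering the two signs of $d_j$ gives

$$\beta\,c_j\le2\omega\,d_j\qquad\text{whenever }\tfrac23\omega\le\beta\le2\omega. \tag{8}$$

*Step 2: the model.* Use one variable $x_0$, and one variable $x_{zj}$ for each pair with $z\in Z_j$. Any remaining variables appear only in the objective. For each $z\in Z$, choose a smooth function $\varphi_z$ equal to $1$ near $z$ and to $0$ near every other point of $Z$. Set

$$f(x)=\tfrac12\|x\|^2-x_0,\qquad g_j(y,x)=c_j(y)+x_0+\varepsilon\sum_{z\in Z_j}\varphi_z(y)x_{zj}. \tag{9}$$

Let $\hat x_0=-1-\max_j\max_Yc_j$, and let the other coordinates of $\hat x$ be zero. Then $g_j(\cdot,\hat x)\le-1$ on $Y$. The ball $B=\{x:f(x)\le f(\hat x)\}$ does not depend on $\varepsilon$. Fix $\varepsilon>0$ so small that, on $Y\times B$, the last term of each $g_j$ has absolute value at most $\gamma/8$ and its Hessian in $y$ has norm at most $\theta\kappa$.

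*Step 3: strict local minimizers.* The definition of $\Phi$ and identity (3) do not need smoothness, so they apply to the model. Given a $k$-element set $W=\{z_1,\dots,z_k\}\subset Z$, put

$$N=\sum_i|S(z_i)|,\qquad \omega=\frac1{N+\varepsilon^2}.$$

Let $\pi_W\in\Omega_k$ be the point with $y_i=z_i$, with $\lambda_{ij}=\omega$ for $j\in S(z_i)$, and with all other weights zero. The corresponding primal point $\bar x$ has

$$\bar x_0=1-N\omega=\varepsilon^2\omega,\qquad \bar x_{zj}=-\varepsilon\omega\quad(z\in W),$$

and its other coordinates vanish.

For $y$ near $z_i$ and $j\in S(z_i)$, we have $g_j(y,\bar x)=c_j(y)$. For $y$ near $z_i$ and $j\notin S(z_i)$, we have $g_j(y,\bar x)=c_j(y)+\varepsilon^2\omega\le-\eta$ for some $\eta>0$, because $\varepsilon^2\omega<1$. In particular,

$$\Phi(\pi_W)=-f(\bar x)=\tfrac12\varepsilon^2\omega>0.$$

Apply (3) with $x'=\bar x$, and then (8) and (7). For $(\lambda,\tau)$ near $\pi_W$ this gives

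$$\Phi(\lambda,\tau)-\Phi(\pi_W)\ \ge\ \tfrac12\|x-\bar x\|^2+2\omega\kappa\sum_i\|y_i-z_i\|^2+\eta\sum_i\sum_{j\notin S(z_i)}\lambda_{ij}.$$

Suppose that the right side vanishes. Then $y_i=z_i$ and $\lambda_{ij}=0$ for $j\notin S(z_i)$. For $j\in S(z_i)$ we have $x_{z_ij}=-\varepsilon\lambda_{ij}$, so $x=\bar x$ forces $\lambda_{ij}=\omega$. Hence $\pi_W$ is a strict local minimizer.

Choose a compact neighbourhood $U_W$ of $\pi_W$ such that

$$\min_{U_W}\Phi>0,\qquad \min_{\partial U_W}\Phi>\Phi(\pi_W), \tag{10}$$

and on which each $y_i$ is strictly closer to $z_i$ than to any other point of $Z$.

*Step 4: smoothing.* Call $C^2$ data $(A,b)$ *$\delta$-admissible* if their uniform distance on $Y$ from the model data is less than $\delta$, and every $\nabla_y^2g_j$ is negative definite on $Y\times B$. This is an open condition in $C^2(Y)$.

Polynomial $\delta$-admissible data exist for every $\delta>0$. Indeed, mollifying $c_j$ gives uniform approximations with Hessian at most $-2\theta\kappa I$, so that $\nabla^2_yg_j\preceq-\theta\kappa I$ on $Y\times B$. We then approximate the mollified functions and the $\varphi_z$ by polynomials in $C^2(Y)$.

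Take $\delta$ so small that, for all $\delta$-admissible data:

* $\hat x$ remains a Slater point;
* each $g_j$ differs from the model by at most $\gamma/8$ on $Y\times B$;
* the finitely many inequalities (10) remain true.

The last requirement can be met because $\Phi$ depends continuously on the data, uniformly on compact subsets of $\Omega_k$.

For such data, $\{f\le f^*\}\subset B$, so Assumptions 1 and 2 hold. From $g_1(y^\circ,x^*)\le0$ we get $x_0^*\le-3\gamma/4$. Hence $f^*\ge\Gamma$, and $g_j(\cdot,x^*)\le-\gamma/4$ for $j>1$. By strict concavity, $g_1(\cdot,x^*)$ vanishes at no more than one point.

Under the Slater condition there is an optimal dual measure supported on the active constraints [10, Lemmas 2.1 and 2.3]. So $k^*\le1$. Since $x^*$ is not the unconstrained minimizer of $f$, we have $k^*=1$. This proves (a).

For each $W$, choose $\alpha$ strictly between $\Phi(\pi_W)$ and $\min_{\partial U_W}\Phi$. The component of $\{\Phi\le\alpha\}$ through $\pi_W$ lies in $U_W$ and contains a neighbourhood of $\pi_W$. On it $\Phi>0>-f^*$, so it is a spurious valley. The set $W$ can be recovered from the unordered index points of any point of $U_W$. This proves (b). □

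EXAMPLE 1. Let $v_1,v_2,v_3$ be the vertices of a plane triangle with centroid $0$, and put $v_i'=-v_i/4$. Take

$$Z_1=\{v_1',v_2,v_3\},\quad Z_2=\{v_1,v_2',v_3\},\quad Z_3=\{v_1,v_2,v_3'\},\quad Z_4=\{v_1',v_2',v_3'\}.$$

These are alternate faces in a plane drawing of the octahedron. The triangles of $Z_1$ and $Z_2$ meet only at $v_3$, since the line through $0$ and $v_3$ separates their other vertices. The triangles of $Z_1$ and $Z_4$ meet only at $v_1'$, by the same argument with the line through $v_1'$ parallel to $v_2v_3$. The other pairs are symmetric, so the six points are locked.

Lemma 3.2 now gives $G(4,2)=6$. For four constraints on a square, under Assumptions 1 and 2, seven index points always exclude spurious valleys. Six do not when $n\ge13$.

EXAMPLE 2. The configuration of Example 1 is simple. Lemma 3.4 therefore gives

$$\tfrac38m^2\le G(m,2)<\tfrac12m^2$$

whenever $4$ divides $m$. For instance, there is a problem with $40$ constraints on a square and $n=1201$, satisfying Assumptions 1 and 2, which has $k^*=1$ and has spurious valleys for every $k\le600$.

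We can now state the threshold. Let $T(n,m,s)$ be the largest $k$ for which $(P'_k)$ has a spurious valley for some problem (P) of these dimensions satisfying Assumptions 1 and 2.

THEOREM 4.2. *Let $2\le s\le m/2$, and let $K$ be the left side of (2).*

*(a) If $n>m\,G(m,s)$, then $T(n,m,s)=G(m,s)$.*

*(b) If $n>2s$, then*

$$\min\Big\{\Big\lfloor\frac{n-1}s\Big\rfloor,\ K\Big\}\ \le\ T(n,m,s)\ \le\ \min\Big\{n,\ \binom ms\Big\}.$$

*In both cases the lower bound holds for a problem with polynomial data on $[0,1]^s$ and $k^*=1$.*

*Proof.* The upper bounds follow from Theorem 2.1 and Lemma 3.2.

For (a), add to Example 1 a further $m-4$ points outside the triangle, each forming a set of its own. This shows that $G(m,s)\ge m+2$. A largest locked configuration therefore has a set with at least two points, and Theorem 4.1 applies.

For (b), take the simple configuration of Theorem 3.1. It has more than $m/s$ points, each lying in $s$ sets, so two of its points share a set. Keep these two, and delete others until at most $\lfloor(n-1)/s\rfloor$ points remain. Then $1+\sum_j|Z_j|=1+s|Z|\le n$, and Theorem 4.1 applies. □

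## 5. Comments

The bound $k^*\le n$ of [10] does not depend on $m$. The number of index points needed to exclude spurious valleys does, and it is not controlled by $k^*$. The effect needs both several constraints and an index set of dimension at least two, because $G(1,s)=1$ and $G(m,1)=m$.

The cause is the sharing of index points. Suppose that $k=m$ and the $j$th point may carry weight only for constraint $j$, as in the duality of robust optimization [1]. Under Assumptions 1 and 2 this restricted problem has no spurious valley. To see this, minimize $\Phi$ over a component of a sublevel set, and suppose that the minimum exceeds $-f^*$. As in Step 1 of Theorem 2.1, $f(x)<f^*$, and $g_j(v,x)>0$ for some $j$ and $v$. The $j$th weight is again positive, so $g_j(y_j,x)=0$. By concavity, moving $y_j$ towards $v$ decreases $\Phi$ to first order, a contradiction. This also shows that $k^*\le m$. Thus $m$ separate index points give a guarantee that, for fixed $s\ge2$ and large $n$, takes order $m^s$ shared ones.

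Our results concern the landscape of $(P'_k)$. The grid phase of the algorithm in [10] is designed to supply a good starting point, and we do not claim that it enters the valleys constructed here. We give no lower bound on their depth or volume. In the other direction, the absence of spurious valleys does not exclude flat local minima, from which a search must move at constant value before it can descend.

The polynomials in our examples necessarily have growing degree. If $A$ has degree at most $d$, then $n_A\le m\binom{d+s}s$, so for fixed $s$ the order $m^s$ requires $d$ of order at least $m^{1-1/s}$. We do not know whether that degree suffices. The remaining factor in (2) is also open, including the constant between $3/8$ and $1/2$ in the plane.
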